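# How many Fourier samples on predetermined lines are needed for function reconstruction?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear combinations of $N$ translates of a known low-pass function $\Phi$ on $\mathbb R^d$, where $d\ge2$ is fixed and the unknown shifts lie in a known ball. We show that all these functions are determined by $\mathcal O(N)$ Fourier samples in total, taken equidistantly on $\mathcal O(N^{1-1/d})$ predetermined lines through the origin. The step size may vary from line to line. The coefficients are arbitrary, and the shifts need not be separated. For suitably chosen lines the steps can be of Nyquist order. Almost every choice of lines and relative steps works if the steps are small enough. For smooth $\Phi$, the function depends Lipschitz continuously on its samples, with a constant that is independent of shifts and coefficients but is not estimated. Under this stability requirement, the numbers of lines and of samples both have optimal order. For positive coefficients and small steps, reconstruction is a convex feasibility problem.

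**Key words.** sparse Fourier reconstruction, radial sampling, multivariate exponential sums, Hankel rank, Prony method

**AMS Subject classifications.** 42B10, 41A63, 94A12, 94A20, 12J10

## 1 Introduction

Tomographic devices measure a Fourier transform along lines through the origin, and these lines are usually fixed before the object is seen. We ask how much data of this kind is needed to determine a function

$$f(x)=\sum_{j=1}^N c_j\,\Phi(x-v_j),\qquad c_j\in\mathbb C,\quad v_j\in\mathbb R^d,\quad \|v_j\|_2\le\rho. \tag{1.1}$$

Here $\rho>0$ and $\Phi\in C(\mathbb R^d)\cap L^1(\mathbb R^d)$ are known. We assume throughout that $\widehat\Phi(\omega)=\int\Phi(x)\,\mathrm e^{-\mathrm i\omega\cdot x}\,\mathrm dx$ has no zeros for $\|\omega\|_2<T$, where $0<T\le\infty$.

For $d=2$ and positive coefficients, Plonka and Wischerhoff [15] recovered $f$ from $3N+1$ equidistant samples on three lines. Their third line depends on the data from the first two. They asked for a scheme that is fixed beforehand, and conjectured that $4N+1$ samples on four fixed lines suffice.

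It is known that no bounded number of lines can work, see [4, 13]. Given $K$ lines, choose a short vector $w_i\ne0$ orthogonal to the $i$-th line. Then $\prod_{i}(1-\mathrm e^{-\mathrm iw_i\cdot\omega})$ vanishes on all the lines, and it is the difference of two exponential sums with positive coefficients and at most $2^{K-1}$ terms. Hence more than $\log_2N$ lines are necessary. This leaves the other half of the conjecture: can the total number of equidistant samples on few predetermined lines remain linear in $N$?

Methods that apply the Prony method to each line separately [4, 15, 17] spend order $N$ samples on every line, so they cannot achieve this. In the plane, a number of arbitrary directions that is linear in $N$ suffices [4, 18], which gives $\mathcal O(N^2)$ samples. For unit coefficients, Matoušek, Přívětivý and Škovroň [13] need only $\mathcal O(\log N\log\log N)$ generic directions, which gives $\mathcal O(N\log N\log\log N)$ samples. The method of Cuyt and Lee [3] uses $(d+1)N$ samples if its first projection is free of collisions. The guarantees for total variation minimization on radial lines in [6] concern a fixed signal or random shifts.

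Without the restriction to lines, Diederichs, Kolountzakis and Papageorgiou [5] obtain uniqueness from $\mathcal O(N\log^{d-1}N)$ lattice samples. A dimension count as in [2, 20] gives uniqueness from $\mathcal O(N)$ generic scattered samples. That count needs a new free parameter for each sample, whereas $K$ arithmetic progressions through the origin have only $dK$ parameters, however long they are.

In this paper we use the sampling sets $h\,\Omega(U,L)$, where $h>0$, $U=(u_1,\dots,u_K)\in(\mathbb R^d)^K$ and

$$\Omega(U,L):=\{\ell u_i:\ \ell=1,\dots,L,\ i=1,\dots,K\}.$$

Let $\mathcal F_N$ be the set of functions (1.1). We call $\Phi$ *smooth* if it has bounded continuous derivatives up to order $2N$. We call a finite set $\Omega$ *stable* if there is a constant $A$ with

$$\|f-g\|_\infty\le A\max_{\omega\in\Omega}|\widehat f(\omega)-\widehat g(\omega)| \tag{1.2}$$

for all $f,g\in\mathcal F_N$. Our main result, Theorem 4.2, applies whenever

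$$K\ge C_d\,N^{1-1/d}\qquad\text{and}\qquad KL\ge C_d\,N, \tag{1.3}$$

where $C_d$ depends only on $d$. It provides vectors with $\frac12<\|u_i\|_2<1$ such that the samples on $h\,\Omega(U,L)$ determine every $f\in\mathcal F_N$, provided that $h\rho\le\pi$ and $hL\le T$. For smooth $\Phi$ the sampling set is stable. Almost every $U$ has the same properties when $h$ is small enough. Conversely, both inequalities in (1.3) are necessary for stability, up to the value of the constant. In the plane, order $\sqrt N$ lines with order $\sqrt N$ samples each thus suffice, although for large $N$ no single line carries enough samples to determine its own projection.

The constant $A$, the directions and the thresholds for $h$ come from compactness arguments, and we do not estimate their dependence on $N$. For coefficients of arbitrary sign we do not give an efficient algorithm.

The proof lets groups of lines approach a coordinate hyperplane at widely separated rates. Moving points into a hyperplane is the principle of the Horace method [1], and separated scales are familiar from tropical geometry [14]. The main new step is Lemma 2.3. It bounds the *sum* of the Hankel ranks seen at the different scales by a constant times the original rank.

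Section 2 contains this lemma, and Section 3 constructs the lines. Section 4 treats reconstruction, first for arbitrary and then for positive coefficients. The lower bounds follow in Section 5.

## 2 Functions of finite rank

Let $q$ be a formal power series in $\omega=(\omega_1,\dots,\omega_d)$ over a field of characteristic zero. We define

$$\operatorname{rank}q:=\dim\operatorname{span}\{\partial^\alpha q:\alpha\in\mathbb N_0^d\}=\operatorname{rank}\big(\partial^{\alpha+\beta}q(0)\big)_{\alpha,\beta\in\mathbb N_0^d}.$$

The condition $\operatorname{rank}q\le M$ says that all minors of order $M+1$ of this Hankel matrix vanish. It is therefore preserved by coefficientwise limits, by field extensions and by rescaling the variables. An exponential sum with $M$ terms has rank at most $M$.

To include limits of colliding shifts, let $\mathcal E_d(R)$ be the set of entire functions $q$ on $\mathbb C^d$ that satisfy $P_k(\partial_k)q=0$, $k=1,\dots,d$, for some monic polynomials $P_k$ whose zeros have modulus at most $R$. In particular, $\mathcal E_d(0)$ consists of the polynomials. For $M\ge1$ put

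$$\mathcal E_d(R,M):=\{q\in\mathcal E_d(R):\operatorname{rank}q\le M\},\qquad \|q\|_M:=\max_{\alpha\in\{0,\dots,M-1\}^d}|\partial^\alpha q(0)|.$$

**Lemma 2.1** *Every non-zero $q\in\mathcal E_d(R,M)$ has $\|q\|_M>0$, and the set $\{q\in\mathcal E_d(R,M):\|q\|_M=1\}$ is compact for locally uniform convergence. If $R_n\to0$, then every limit of functions $q_n\in\mathcal E_d(R_n,M)$ is a polynomial of degree less than $M$ in each variable.*

**Proof:** The minimal polynomial of $\partial_k$ on the span of the derivatives of $q$ divides $P_k$ and has degree at most $M$. After multiplying it by a power of the variable, we may assume $\deg P_k=M$. The moduli of the coefficients of $P_k$ then sum to at most $C:=(1+R)^M$. The equations $P_k(\partial_k)q=0$ are recurrences for the derivatives at the origin, and they give

$$|\partial^\alpha q(0)|\le C^{|\alpha|}\|q\|_M .$$

This proves the first claim and relative compactness. The rank condition is closed and the $P_k$ range over a compact set, so the set is closed. If $R_n\to0$, the polynomials $P_k(z)$ tend to $z^M$. ∎

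The next observation is standard. It underlies sampling on hyperbolic crosses, compare [19].

**Lemma 2.2** *If $q\ne0$ is divisible by $(\omega_1\cdots\omega_d)^s$, then $\operatorname{rank}q\ge(s+1)^d$.*

**Proof:** Let $\omega^\alpha$ be the smallest monomial of $q$ in the graded lexicographic order. For $\beta\in\{0,\dots,s\}^d$, the smallest monomial of $\partial^\beta q$ is $\omega^{\alpha-\beta}$. These derivatives are therefore linearly independent. ∎

Now let $d\ge2$ and write $\omega=(x,y)$, where $y$ is a single variable. We expand $q=\sum_kq^{[k]}(x)\,y^k$ and call the series $q^{[k]}$ the *rows* of $q$. The example $\mathrm e^{x+y}$ shows that the sum of the ranks of the rows cannot be bounded in general. A bound does hold for limits of rows whose sizes are asymptotically independent.

**Lemma 2.3** *Let $q_n$, $n\in\mathbb N$, be complex power series in $d$ variables of rank at most $M$. For $j$ in a finite set $J$, let $k_j\in\mathbb N_0$ and $a_{j,n}\in\mathbb C\setminus\{0\}$ be such that $q_n^{[k_j]}/a_{j,n}\to p_j$ coefficientwise. Assume that*

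$$\Big|\sum_{j\in J}e_j\log|a_{j,n}|\Big|\to\infty\qquad\text{for all } e\in\mathbb Z^J\setminus\{0\}\text{ with }\sum_{j\in J}e_j=0. \tag{2.1}$$

*Then $\sum_{j\in J}\operatorname{rank}p_j\le2^dM$.*

**Proof:** *Step 1. Passing to a valued field.* Fix a free ultrafilter on $\mathbb N$ and form the ultrapower of $\mathbb C$. This is an algebraically closed field in which the classes of bounded sequences form a valuation ring. The residue field is $\mathbb C$, and the residue of a bounded sequence is its limit along the ultrafilter. The value group $\Gamma$ is divisible, hence a vector space over $\mathbb Q$.

We use Kaplansky's embedding theorem [10], see also [16]. It states that a valued field with residue field $\mathbb C$ and divisible value group $\Gamma$ embeds, preserving values and residues, into the Hahn field $F:=\mathbb C((t^\Gamma))$. The elements of $F$ are the formal sums $\sum_\gamma b_\gamma t^\gamma$ with well-ordered support, and the valuation $\operatorname{val}$ is the least exponent. We call a power series over $F$ *integral* if all its coefficients have non-negative value. Taking residues then gives its *reduction*, a series over $\mathbb C$.

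The sequence $(q_n)$ defines a series $q\in F[[x,y]]$ of rank at most $M$, and the sequences $(a_{j,n})_n$ define elements $a_j\in F\setminus\{0\}$. The series $q^{[k_j]}/a_j$ is integral with reduction $p_j$. By (2.1), the values $\operatorname{val}(a_j)$ are affinely independent over $\mathbb Q$.

*Step 2. A space of dimension at most $2^dM$.* Put

$$I:=\{P\in F[z_1,\dots,z_d]:P(\partial)q=0\},\qquad W:=\{p\in F[[x,y]]:P(\partial)p=0\text{ for all }P\in I^2\}.$$

The space $W$ contains $q$ and is closed under differentiation. It is dual to $F[z]/I^2$ under the pairing $(P,p)\mapsto P(\partial)p(0)$.

Fix a monomial order, and let $\Delta$ be the set of exponents that are not leading exponents of elements of $I$. Then $|\Delta|=\dim F[z]/I\le M$. If the componentwise integer part $\lfloor\alpha/2\rfloor$ is the leading exponent of $P\in I$, then $\alpha$ is the leading exponent of a monomial multiple of $P^2$. Hence

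$$\dim W\le\#\{\alpha:\lfloor\alpha/2\rfloor\in\Delta\}\le2^dM .$$

Let $D$ be a derivation of $F$, acting on coefficients. For $P\in I$ we have $P(\partial)Dq=-(DP)(\partial)q$, and the right-hand side is annihilated by $\widetilde P(\partial)$ for every $\widetilde P\in I$. Thus $Dq\in W$. (This is the usual tangent space computation for catalecticant varieties, see [8].)

*Step 3. Separating the rows.* Every $\mathbb Q$-linear map $\varphi:\Gamma\to\mathbb Q$ defines a derivation

$$D_\varphi\Big(\sum_\gamma b_\gamma t^\gamma\Big):=\sum_\gamma\varphi(\gamma)\,b_\gamma t^\gamma .$$

By affine independence, for each $i\in J$ there are such a map $\varphi_i$ and a number $\eta_i\in\mathbb Q$ with $\varphi_i(\operatorname{val}a_j)+\eta_i=\delta_{ij}$ for all $j\in J$. Set $T_i:=D_{\varphi_i}q+\eta_iq\in W$.

Every coefficient of $q^{[k_j]}$ has value at least $\operatorname{val}(a_j)$. The operator $D_{\varphi_i}+\eta_i$ creates no new exponents of $t$, and it multiplies the term with exponent $\operatorname{val}(a_j)$ by $\delta_{ij}$. Therefore $T_i^{[k_j]}/a_j$ is integral with reduction $\delta_{ij}p_j$.

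For each $i$ choose a set $\mathcal B_i$ of multi-indices such that $\{\partial_x^\beta p_i:\beta\in\mathcal B_i\}$ is a basis of the span of the derivatives of $p_i$. The linear map $p\mapsto(p^{[k_j]}/a_j)_{j\in J}$ sends $\partial_x^\beta T_i$ to an integral tuple whose reduction has $\partial_x^\beta p_i$ in position $i$ and zeros elsewhere. These reductions, for $i\in J$ and $\beta\in\mathcal B_i$, are linearly independent over $\mathbb C$.

A non-trivial relation over $F$ between the $\partial_x^\beta T_i$ could be divided by a coefficient of least value and then reduced, which would contradict this independence. Hence $\sum_i|\mathcal B_i|\le\dim W\le 2^dM$. ∎

## 3 Sampling on lines through the origin

### 3.1 Layers approaching a hyperplane

We place finite sets in layers near the hyperplane $y=0$. In the limit, all but a bounded number of layers force one further order of vanishing on the whole hyperplane.

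**Proposition 3.1** *Let $\Omega_1,\dots,\Omega_G\subset\mathbb R^{d-1}\times(\mathbb R\setminus\{0\})$ be finite sets with projections $\Omega_g'\subset\mathbb R^{d-1}$, and let $b>0$. Assume that every non-zero $p\in\mathcal E_{d-1}(R)$ that vanishes on $r$ consecutive sets $\Omega'_g$ has rank at least $rb$, for $r=1,\dots,G$. Let $\tau_{g,n}>0$ satisfy*

$$\tau_{G,n}\to\infty,\qquad \tau_{g+1,n}=o(\tau_{g,n})\quad(g=1,\dots,G-1).$$

*Suppose that $q_n\in\mathcal E_d(R,M)$ converge locally uniformly to $q_\infty\neq0$, and that*

$$q_n(x,\mathrm e^{-\tau_{g,n}}y)=0\qquad\text{for }(x,y)\in\Omega_g,\quad g=1,\dots,G.$$

*Then $q_\infty$ is divisible by $y^s$ for some $s\ge G-2^{d+1}M/b$.*

**Proof:** Put $\tau_{G+1,n}:=0$. The functions $q_n(x,\mathrm e^{-\tau_{g,n}}y)$ belong to $\mathcal E_d(R,M)$. Let $A_{g,n}$ be their norms $\|\cdot\|_M$. By Lemma 2.1, after passing to a subsequence, the limits

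$$Q_g(x,y):=\lim_{n\to\infty}A_{g,n}^{-1}\,q_n(x,\mathrm e^{-\tau_{g,n}}y),\qquad g=1,\dots,G+1,$$

exist and are non-zero elements of $\mathcal E_d(R,M)$. For $g\le G$ the function $Q_g$ vanishes on $\Omega_g$, and $Q_{G+1}$ is a multiple of $q_\infty$. Let $E_g$ be the set of exponents of $y$ that occur in $Q_g$.

Let $g<g'$. Take a monomial $x^\alpha y^k$ occurring in $Q_g$ and a monomial $x^{\alpha'}y^{k'}$ occurring in $Q_{g'}$, and denote their coefficients in $q_n$ by $a_n$ and $a_n'$. The convergence to $Q_g$ gives $|a_n'|\mathrm e^{-k'\tau_{g,n}}=\mathcal O(|a_n|\mathrm e^{-k\tau_{g,n}})$. The convergence to $Q_{g'}$ gives the opposite estimate with $\tau_{g',n}$ in place of $\tau_{g,n}$. Thus

$$(k'-k)\,\tau_{g',n}-\mathcal O(1)\le\log|a_n'/a_n|\le(k'-k)\,\tau_{g,n}+\mathcal O(1). \tag{3.1}$$

Since $\tau_{g,n}-\tau_{g',n}\to\infty$, we obtain $k\le k'$, that is,

$$\max E_g\le\min E_{g'}\qquad(g<g'). \tag{3.2}$$

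Call an index $g\le G$ *pure* if $E_g$ has only one element. By (3.2), the number $s:=\min E_{G+1}$ is at least the number of indices that are not pure. It remains to show that at most $2^{d+1}M/b$ indices are pure.

By (3.2), pure indices with the same exponent are consecutive. They form runs $I_1,\dots,I_m$ with exponents $k_1<\dots<k_m$. Choose $g_j\in I_j$ and a monomial occurring in $Q_{g_j}$, and let $a_{j,n}$ be its coefficient in $q_n$. This coefficient is non-zero for large $n$, and $q_n^{[k_j]}/a_{j,n}$ converges to some $p_j\ne0$.

For every $g\in I_j$, the only row of $Q_g$ is a non-zero limit of scalar multiples of $q_n^{[k_j]}$. Hence $Q_g$ is a non-zero multiple of $p_j(x)y^{k_j}$. It follows that $p_j\in\mathcal E_{d-1}(R)$. Since $y\neq0$ on $\Omega_g$, the function $p_j$ vanishes on $\Omega_g'$ for all $g\in I_j$, and so

$$\operatorname{rank}p_j\ge b\,|I_j|. \tag{3.3}$$

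For $j\le m-2$ put $\lambda_{j,n}:=\log|a_{j+2,n}/a_{j,n}|$. Adding the estimates (3.1) for the pairs $(g_j,g_{j+1})$ and $(g_{j+1},g_{j+2})$ gives

$$\tau_{g_{j+1},n}-\mathcal O(1)\le\lambda_{j,n}\le\mathcal O(\tau_{g_j,n}).$$

Consequently $\lambda_{j,n}\to\infty$, and $\lambda_{j+2,n}=o(\lambda_{j,n})$ whenever both are defined.

Let $J$ be the set of odd indices, or the set of even indices, in $\{1,\dots,m\}$. Each sum in (2.1) is then a non-trivial integer combination of the $\lambda_{j,n}$ with $j,j+2\in J$, and its first non-zero term dominates. Hence (2.1) holds. Applying Lemma 2.3 to both parities yields $\sum_{j=1}^m\operatorname{rank}p_j\le2^{d+1}M$. Together with (3.3), this gives $\sum_j|I_j|\le2^{d+1}M/b$. ∎

### 3.2 Construction of the lines

We use Proposition 3.1 at all $d$ coordinate hyperplanes at once. The induction on $d$ requires a statement about every long block of consecutive lines.

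**Theorem 3.2** *For each $d\ge1$ there are constants $\kappa_d\in\mathbb N$ and $\theta_d>0$ such that, for all $K,L\ge1$, there exist $u_1,\dots,u_K\in\mathbb R^d$ with $\frac12<\|u_i\|_2<1$ and the following property. If a non-zero $q\in\mathcal E_d(\pi)$ vanishes at $u_i,2u_i,\dots,Lu_i$ for $m\ge\kappa_dL^{d-1}$ consecutive indices $i$, then*

$$\operatorname{rank}q\ge\theta_d\,mL .$$

**Proof:** For $d=1$ choose $u_i\in(\frac12,1)$ such that the $KL$ numbers $\ell u_i$ are distinct. A function in $\mathcal E_1(R)$ of rank $r\geq1$ is an exponential polynomial $\sum_kP_k(z)\mathrm e^{\zeta_kz}$ with $|\zeta_k|\le R$ and $\sum_k(1+\deg P_k)=r$. By a theorem of Tijdeman [21], it has at most $3(r-1)+4R\sigma$ zeros in any disc of radius $\sigma$. Our $mL$ zeros lie in a disc of radius $L/2$, so $mL\le3r+2\pi L$. We may take $\kappa_1=13$ and $\theta_1=\frac16$.

Now let $d\ge2$, and set

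$$B:=\kappa_{d-1}L^{d-2},\qquad b:=\theta_{d-1}BL,\qquad \theta:=\min\{2^{-d-2}\theta_{d-1}\kappa_{d-1},\ 2^{-d}\}.$$

We may assume $K=dBG$ with an integer $G$, since surplus vectors at the end of the list can be discarded. Take $BG$ vectors in $\mathbb R^{d-1}$ from the induction hypothesis and split them into $G$ consecutive groups of size $B$.

For $n\in\mathbb N$ let $\tau_{g,n}:=n^{G+1-g}$. From each vector $u'$ in group $g$ we form $d$ vectors in $\mathbb R^d$ by inserting $\mathrm e^{-\tau_{g,n}}$ as the $k$-th coordinate, $k=1,\dots,d$. The resulting $dB$ vectors form *layer $g$*. We list the layers in increasing order. For large $n$, all norms lie in $(\frac12,1)$.

We claim that, for all large $n$, a non-zero $q\in\mathcal E_d(\pi)$ that vanishes on the progressions of $r\ge L$ consecutive layers satisfies

$$\operatorname{rank}q>\theta\,rL^{d-1}. \tag{3.4}$$

Otherwise, one fixed range of $r\geq L$ layers admits, for infinitely many $n$, a counterexample $q_n$ of rank at most $M:=\lfloor\theta rL^{d-1}\rfloor$. By Lemma 2.1 we may assume that $\|q_n\|_M=1$ and $q_n\to q_\infty\ne0$, with $\operatorname{rank}q_\infty\le M$.

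Fix $k$ and regard $\omega_k$ as the variable $y$. We apply Proposition 3.1 to the $r$ sets

$$\Omega_g:=\{(\ell u',\ell):\ u'\text{ in group }g,\ \ell=1,\dots,L\}$$

belonging to our range. Its assumption on the projections holds with the above $b$ by the induction hypothesis. Hence $q_\infty$ is divisible by $\omega_k^s$ with

$$s\ge r-2^{d+1}M/b\ge r/2 .$$

This holds for every $k$. Lemma 2.2 now gives $\operatorname{rank}q_\infty>(r/2)^d\ge2^{-d}rL^{d-1}\ge M$, a contradiction. This proves the claim.

Fix a sufficiently large $n$ and put $\kappa_d:=4d\kappa_{d-1}$. A block of $m\ge\kappa_dL^{d-1}=4dBL$ consecutive vectors contains $r$ complete layers, where

$$r\ge\frac m{dB}-2\ge\frac m{2dB}\ge L .$$

Thus (3.4) gives the assertion with $\theta_d:=\theta/(2d\kappa_{d-1})$. ∎

For the rest of the paper let $d\ge2$ and

$$M:=(d+2)N+1,\qquad C_d:=\max\{2^{d-1}\kappa_d,\ (d+4)/\theta_d\}.$$

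We call $U$ *admissible* if no non-zero polynomial of rank at most $M$ vanishes on $\Omega(U,L)$.

**Corollary 3.3** *Let $K$ and $L$ satisfy (1.3).*

*(a) There is a $U$ with $\frac12<\|u_i\|_2<1$ such that no non-zero element of $\mathcal E_d(\pi,M)$ vanishes on $\Omega(U,L)$. In particular, this $U$ is admissible.*

*(b) Every $U$ outside a proper algebraic subset of $(\mathbb R^d)^K$ is admissible. For each admissible $U$ there is an $R>0$ such that no non-zero element of $\mathcal E_d(R,M)$ vanishes on $\Omega(U,L)$.*

**Proof:** Put $L':=\min\{L,\lceil N^{1/d}\rceil\}$. Then $K\ge\kappa_d(L')^{d-1}$ and $\theta_dKL'\ge(d+4)N>M$. Part (a) follows from Theorem 3.2, applied with $L'$ and $m=K$.

The polynomials of rank at most $M$ form an algebraic cone in a finite-dimensional space, and so define a complex projective variety. Projection along a projective variety maps algebraic sets to algebraic sets. Hence the non-admissible $U\in(\mathbb C^d)^K$ form an algebraic set, and by (a) this set omits a real point.

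Finally, suppose that for every $n$ some $q_n\in\mathcal E_d(1/n,M)$ with $\|q_n\|_M=1$ vanishes on $\Omega(U,L)$. By Lemma 2.1, a subsequence converges to a non-zero polynomial of rank at most $M$ that vanishes there. Then $U$ is not admissible. ∎

## 4 Non-uniform translates

### 4.1 Arbitrary coefficients

Let $B_r$ be the closed ball of radius $r$ about the origin in $\mathbb R^d$. We consider measures $\nu$ on $B_r$ of two types:

(I) $\nu$ is a complex measure supported on at most $2N$ points;

(II) $\nu=\mu'-\mu$, where $\mu$ and $\mu'$ are finite non-negative measures and $\mu$ is supported on at most $N$ points.

Put $\mathsf m(\nu):=\max_{|\alpha|\le2N}|\int x^\alpha\,\mathrm d\nu|$. An interpolation argument in the manner of Kergin [11] shows that these moments control all smooth test functions.

**Lemma 4.1** *Let $0<r\le r_0$, and let $\nu$ be of type (I) or (II) on $B_r$. Then*

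$$\Big|\int\psi\,\mathrm d\nu\Big|\le C\,\|\psi\|_{C^{2N}(B_r)}\,\mathsf m(\nu)\qquad\text{for all }\psi\in C^{2N}(B_r),$$

*where $C$ depends only on $d$, $N$ and $r_0$.*

**Proof:** Let $t_1,\dots,t_{2N}\in B_r$ and $\|\psi\|_{C^{2N}(B_r)}\le1$. We have

$$\psi(x)=\psi(t_1)+\sum_{k=1}^d(x-t_1)_k\,\psi_k(x),\qquad\psi_k(x):=\int_0^1(\partial_k\psi)(t_1+\sigma(x-t_1))\,\mathrm d\sigma,$$

with $\|\psi_k\|_{C^{2N-1}(B_r)}\le1$. Expand each $\psi_k$ in the same way at $t_2$, and continue up to $t_{2N}$. This gives $\psi=H+E$, where $H$ is a polynomial of degree less than $2N$ whose coefficients are bounded in terms of $d,N,r_0$, and

$$|E(x)|\le d^{2N}\prod_{j=1}^{2N}\|x-t_j\|_2 .$$

The integral of $H$ obeys the required bound. For type (I), let the $t_j$ include the support of $\nu$, so that $\int E\,\mathrm d\nu=0$.

For type (II), let $v_1,\dots,v_N\in B_r$ include the support of $\mu$, and use each of them twice. The polynomial $Q(x):=\prod_j\|x-v_j\|_2^2$ has degree $2N$ and bounded coefficients. Both $E$ and $Q$ vanish on the support of $\mu$, so

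$$\Big|\int E\,\mathrm d\nu\Big|\le d^{2N}\int Q\,\mathrm d\mu'=d^{2N}\int Q\,\mathrm d\nu\le C\,\mathsf m(\nu).\qquad ∎$$

**Theorem 4.2** *Let $d\ge2$, and let $K\ge C_dN^{1-1/d}$ and $KL\ge C_dN$. Let $\Phi\in C(\mathbb R^d)\cap L^1(\mathbb R^d)$ satisfy $\widehat\Phi(\omega)\ne0$ for $\|\omega\|_2<T$.*

*(a) There are vectors $u_1,\dots,u_K$ with $\frac12<\|u_i\|_2<1$, depending only on $d,N,K,L$, with the following property. For every $h>0$ with $h\rho\le\pi$ and $hL\le T$, each $f\in\mathcal F_N$ is uniquely determined in $\mathcal F_N$ by the samples*

$$\widehat f(\ell hu_i),\qquad\ell=1,\dots,L,\quad i=1,\dots,K .$$

*If $\Phi$ is smooth, then (1.2) holds for $\Omega=h\,\Omega(U,L)$, with $A$ independent of $f,g\in\mathcal F_N$.*

*(b) For every admissible $U$, and hence for almost every $U$, the same conclusions hold for all sufficiently small $h>0$. The threshold for $h$ does not depend on $f$.*

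**Proof:** Put $R:=\pi$ in case (a). In case (b), take $R$ from Corollary 3.3(b), and let $h\rho\le R$ and $hL\max_i\|u_i\|_2<T$. By Corollary 3.3 and the compactness in Lemma 2.1, there is a $\delta>0$ with

$$\max_{\omega\in\Omega(U,L)}|q(\omega)|\ge\delta\,\|q\|_M\qquad\text{for all }q\in\mathcal E_d(R,M). \tag{4.1}$$

For $f,g\in\mathcal F_N$ we have $f-g=\Phi*\nu$ with $\nu$ of type (I) on $B_\rho$. The function $q(\omega):=\widehat\nu(h\omega)$ belongs to $\mathcal E_d(R,M)$, and on $\Omega(U,L)$ it equals $(\widehat f-\widehat g)(h\omega)/\widehat\Phi(h\omega)$. If the samples agree, then (4.1) gives $q=0$, and hence $f=g$.

In general, $\partial^\alpha q(0)=(-\mathrm ih)^{|\alpha|}\int x^\alpha\,\mathrm d\nu$. Since $M>2N$, inequality (4.1) bounds $\mathsf m(\nu)$ by a constant times the largest difference of the samples. For smooth $\Phi$, we apply Lemma 4.1 to the functions $\psi=\Phi(x-\cdot)$, $x\in\mathbb R^d$, and obtain (1.2). ∎

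**Remarks 4.3**

1. The choice $L=\lceil N^{1/d}\rceil$, $K=\lceil C_dN^{1-1/d}\rceil$ gives $\mathcal O(N)$ samples. We have not optimized the constant. The proof gives $C_2=2304$.

2. Only the rank of $q$ and the size of its exponents matter. Consider, for example, a sum of $n$ tensor-product B-splines of order $m$, each with its own unknown simple knots in $[-\rho,\rho]$. Then $(\omega_1\cdots\omega_d)^m\widehat f(\omega)$ is an exponential sum with at most $N=(m+1)^dn$ terms. By Corollary 3.3(a), the same samples with $h\rho\le\pi$ determine $f$ within this class. The summands need not share a knot grid, as they do in [15].

### 4.2 Positive coefficients

We return to the assumption $c_j>0$ of [15]. For small steps, the same samples distinguish $f$ from every non-negative superposition of translates with shifts in $B_\rho$, sparse or not. The link to the rank is the following lemma. Its proof uses a maximal isotropic ideal, as in the work of Eisenbud and Levine [7].

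**Lemma 4.4** *Let $\Lambda$ be a real linear functional on $\mathbb R[x_1,\dots,x_d]$ that vanishes on all monomials of sufficiently high degree. Assume that the form $(a,a')\mapsto\Lambda(aa')$ is not negative definite on any subspace of dimension $N+1$. Then this form has rank at most $(d+2)N+1$.*

**Proof:** The radical of the form is an ideal. Let $\mathcal A$ be the quotient algebra. It is finite-dimensional, the induced form on it is non-degenerate, and the ideal $\mathfrak m$ generated by $x_1,\dots,x_d$ is nilpotent.

Choose an ideal $\mathcal J\subset\mathcal A$ that is maximal subject to $\Lambda(\mathcal J^2)=0$. There is a positive definite subspace of codimension at most $N$, and it meets $\mathcal J$ trivially. Thus $\dim\mathcal J\le N$. The orthogonal complement $\mathcal J^\perp\supset\mathcal J$ is an ideal of codimension $\dim\mathcal J$.

We have $\mathfrak m\mathcal J^\perp\subset\mathcal J$. Otherwise, let $k\ge1$ be the largest integer with $\mathfrak m^k\mathcal J^\perp\not\subset\mathcal J$. Then $\mathfrak m^{2k}\mathcal J^\perp\subset\mathcal J$, so the square of $\mathcal J+\mathfrak m^k\mathcal J^\perp$ lies in $\mathcal J\mathcal J^\perp\subset\ker\Lambda$. This contradicts maximality.

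A polynomial ideal of codimension at most $N$ is generated by at most $dN+1$ elements. Indeed, each leading monomial of its reduced Gröbner basis is either $1$ or a variable times one of the at most $N$ standard monomials. We apply this to the preimage of $\mathcal J^\perp$. Since $\mathfrak m$ annihilates $\mathcal J^\perp/\mathcal J$, the generators span this quotient. Hence

$$\dim\mathcal A=2\dim\mathcal J+\dim(\mathcal J^\perp/\mathcal J)\le2N+dN+1.\qquad ∎$$

**Theorem 4.5** *Let $\Phi$, $K$, $L$ be as in Theorem 4.2, and let $U$ be admissible. There is an $h_0>0$ such that the following holds for $0<h\le h_0$. Let $f\in\mathcal F_N$ have non-negative coefficients, and let $g=\Phi*\mu'$ with any finite non-negative measure $\mu'$ on $B_\rho$. If $\widehat f=\widehat g$ on $h\,\Omega(U,L)$, then $\mu'=\sum_jc_j\delta_{v_j}$. If $\Phi$ is smooth, then (1.2) holds on this sampling set for all such pairs $f,g$.*

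**Proof:** We first show that there are $r>0$ and $C$ such that

$$\mathsf m(\nu)\le C\max_{\omega\in\Omega(U,L)}|\widehat\nu(\omega)|\qquad\text{for all }\nu\text{ of type (II) on }B_r. \tag{4.2}$$

Otherwise there are measures $\nu_n=\mu_n'-\mu_n$ of type (II) on $B_{1/n}$ with $\mathsf m(\nu_n)=1$ and $\widehat\nu_n\to0$ on $\Omega(U,L)$. By Lemma 4.1, $\int\psi\,\mathrm d\nu_n\to0$ for every $\psi\in C^\infty$ whose derivatives up to order $2N$ vanish at the origin.

Along a subsequence, the $\nu_n$ therefore converge on polynomials to a functional $\Lambda\ne0$ that vanishes on all monomials of degree greater than $2N$. For the same reason,

$$\widehat\nu_n(\omega)\to q(\omega):=\sum_{|\alpha|\le2N}\Lambda(x^\alpha)\frac{(-\mathrm i\omega)^\alpha}{\alpha!}\qquad\text{for every }\omega\in\mathbb R^d.$$

Thus $q$ is a non-zero polynomial that vanishes on $\Omega(U,L)$. Its rank equals the rank of the form $\Lambda(aa')$.

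Every $(N+1)$-dimensional space of real polynomials contains a unit vector $a_n$ that vanishes on the support of $\mu_n$. Then $\int a_n^2\,\mathrm d\nu_n\ge0$, and a limit point $a$ of the $a_n$ satisfies $\Lambda(a^2)\ge0$. Lemma 4.4 gives $\operatorname{rank}q\le M$, which contradicts admissibility. This proves (4.2).

Choose $h_0$ with $h_0\rho\le r$ and $h_0L\max_i\|u_i\|_2<T$. Let $\nu:=\mu'-\sum_jc_j\delta_{v_j}$, and apply (4.2) to the image of $\nu$ under $x\mapsto hx$. This bounds $\mathsf m(\nu)$ by a constant times the largest difference of the samples. Both assertions now follow from Lemma 4.1. ∎

By Theorem 4.5, it suffices to find any non-negative measure on $B_\rho$ that fits the data, which is a convex feasibility problem. With $dN+1$ further samples on the coordinate axes, it becomes a finite linear program on the candidate grid used in [15].

**Algorithm 4.6** (positive coefficients, exact data)

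Input: an admissible $U$; a step $h\le h_0$ with $h\rho<\pi$ and $hN<T$; the values of $\widehat f$ on $h\,\Omega(U,L)$ and at the points $\ell h\mathbf e_k$, $\ell=0,\dots,N$, $k=1,\dots,d$, where $\mathbf e_k$ are the unit vectors.

1. Divide all samples by the corresponding values of $\widehat\Phi$.
2. Apply the univariate Prony method of [15] on each axis to find the set $V_k$ of $k$-th coordinates of the shifts. Positivity excludes cancellation.
3. Put $V:=(V_1\times\dots\times V_d)\cap B_\rho$, and find $w_v\ge0$, $v\in V$, such that
$$\sum_{v\in V}w_v\,\mathrm e^{-\mathrm iv\cdot\omega}=\widehat f(\omega)/\widehat\Phi(\omega)\qquad\text{for all }\omega\in h\,\Omega(U,L).$$

Output: the shifts $v$ with $w_v>0$ and their coefficients $w_v$.

The program in step 3 has at most $N^d$ unknowns, and by Theorem 4.5 the true coefficients are its only solution. With $K,L$ as in Remark 4.3.1, the algorithm uses $\mathcal O(N)$ samples, none of which is chosen in response to the data. For comparison, uniqueness among non-negative measures is obtained in [12] from $(2N+1)^d$ samples of tensor-product Chebyshev systems, and in [9] from $2N(N-1)d$ specially constructed functions.

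## 5 Lower bounds

Both conditions in (1.3) are needed, even for non-negative coefficients and without equidistance. The arguments are elementary.

**Theorem 5.1** *Let $\Omega\subset\mathbb R^d$ be a finite set that lies on $K$ lines through the origin.*

*(a) If the samples on $\Omega$ distinguish all functions in $\mathcal F_N$ with non-negative coefficients, then $|\Omega|\ge(d+1)N/2$.*

*(b) If $\Phi$ is smooth and (1.2) holds for all such functions, then*

$$K\ge\frac{N^{1-1/d}}{2^{d-1}(d-1)!}.$$

**Proof:** Let the shifts range over $N$ disjoint open balls in $B_\rho$, and the coefficients over $(0,\infty)$. Distinct parameters give distinct functions, because $\widehat\Phi\ne0$ near the origin and exponential sums are analytic. In (a), the samples thus define a continuous injection of an open subset of $\mathbb R^{(d+1)N}$ into $\mathbb R^{2|\Omega|}$. Invariance of domain gives the bound.

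For (b), let $m\geq 0$ be the largest integer with $\binom{m+d}d\le N$. Suppose that $K<\binom{m+d-1}{d-1}$. Then some real homogeneous polynomial $P\ne0$ of degree $m$ vanishes on all $K$ lines. Define real measures $\nu_t$ by

$$\widehat\nu_t(\omega)=P\Big(\frac{\mathrm e^{-\mathrm it\omega_1}-1}t,\dots,\frac{\mathrm e^{-\mathrm it\omega_d}-1}t\Big),\qquad t>0 .$$

They are supported on the at most $N$ points $t\alpha$ with $\alpha\in\mathbb N_0^d$, $|\alpha|\le m$. For small $t$, the function $\Phi*\nu_t$ is therefore a difference of two functions in $\mathcal F_N$ with non-negative coefficients.

As $t\to0$, its samples on $\Omega$ tend to $P(-\mathrm i\omega)\widehat\Phi(\omega)=0$. The function itself tends pointwise to $P(-\partial)\Phi$, which is not identically zero because $\widehat\Phi\neq0$ near the origin. This contradicts (1.2). Hence

$$K\ge\binom{m+d-1}{d-1}\ge\frac{(m+1)^{d-1}}{(d-1)!}.$$

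Finally, $(m+2)^d\ge\binom{m+1+d}d>N$ gives $m+1\ge N^{1/d}/2$. ∎

**Remarks 5.2**

1. For smooth $\Phi$, Theorems 4.2 and 5.1 determine, up to constants depending on $d$, the pairs $(K,L)$ for which a stable set $h\,\Omega(U,L)$ exists.

2. The bound on $K$ concerns stability. Uniqueness alone can hold with far fewer fully sampled lines, as [13] shows for planar point sets. We do not know whether $\mathcal O(N)$ equidistant samples on $o(N^{1-1/d})$ lines can give uniqueness. By Theorem 5.1(b), such a scheme could not be stable for large $N$.

## References

[1] J. Alexander and A. Hirschowitz, Polynomial interpolation in several variables, *J. Algebraic Geom.* **4**:201–222, 1995.

[2] T. Amir, S.J. Gortler, I. Avni, R. Ravina and N. Dym, Neural injective functions for multisets, measures and graphs via a finite witness theorem, *Adv. Neural Inf. Process. Syst.* **36**, 2023.

[3] A. Cuyt and W.-s. Lee, Multivariate exponential analysis from the minimal number of samples, *Adv. Comput. Math.* **44**:987–1002, 2018.

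[4] B. Diederichs and A. Iske, Parameter estimation for bivariate exponential sums, In Proc. Int. Conf. on Sampling Theory and Applications (SampTA), 493–497, 2015.

[5] B. Diederichs, M.N. Kolountzakis and E. Papageorgiou, How many Fourier coefficients are needed?, *Monatsh. Math.* **200**:23–42, 2023.

[6] C. Dossal, V. Duval and C. Poon, Sampling the Fourier transform along radial lines, *SIAM J. Numer. Anal.* **55**:2540–2564, 2017.

[7] D. Eisenbud and H.I. Levine, An algebraic formula for the degree of a $C^\infty$ map germ, *Ann. of Math.* **106**:19–44, 1977.

[8] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*, Lecture Notes in Math. 1721, Springer, Berlin, 1999.

[9] G. Kalai and A. Wigderson, Neighborly embedded manifolds, *Discrete Comput. Geom.* **40**:319–324, 2008.

[10] I. Kaplansky, Maximal fields with valuations, *Duke Math. J.* **9**:303–321, 1942.

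[11] P. Kergin, A natural interpolation of $C^K$ functions, *J. Approx. Theory* **29**:278–293, 1980.

[12] B. Kurmanbek and E. Robeva, Multivariate super-resolution without separation, arXiv:2210.09979, 2022.

[13] J. Matoušek, A. Přívětivý and P. Škovroň, How many points can be reconstructed from $k$ projections?, *SIAM J. Discrete Math.* **22**:1605–1623, 2008.

[14] G. Mikhalkin, Enumerative tropical algebraic geometry in $\mathbb R^2$, *J. Amer. Math. Soc.* **18**:313–377, 2005.

[15] G. Plonka and M. Wischerhoff, How many Fourier samples are needed for real function reconstruction?, *J. Appl. Math. Comput.* **42**:117–137, 2013.

[16] B. Poonen, Maximally complete fields, *Enseign. Math.* **39**:87–106, 1993.

[17] D. Potts and M. Tasche, Parameter estimation for multivariate exponential sums, *Electron. Trans. Numer. Anal.* **40**:204–224, 2013.

[18] A. Rényi, On projections of probability distributions, *Acta Math. Acad. Sci. Hungar.* **3**:131–142, 1952.

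[19] T. Sauer, Prony's method in several variables: symbolic solutions by universal interpolation, *J. Symbolic Comput.* **84**:95–112, 2018.

[20] E.D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, *J. Nonlinear Sci.* **12**:553–583, 2002.

[21] R. Tijdeman, On the number of zeros of general exponential polynomials, *Indag. Math.* **33**:1–7, 1971.
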